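# Fusing Noisy Manual Labels from Experts of Unknown Skill: A Low-Degree Barrier and an Improved Polynomial-Time Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manual labels whose errors reflect classification difficulty can be fused easily when the experts are interchangeable. We ask how much of their information can be extracted efficiently when the experts differ. Suppose that $n$ experts label $n$ items, and that the probability of a correct label is monotone in unknown orderings of the experts and of the items. The minimax squared Frobenius risk for this matrix of probabilities is $n$, up to logarithms. The best polynomial-time risk known to us is about $n^{7/6}$, and the existence of a computational gap is a long-standing question. We prove that there is a polynomial gap in the low-degree model: estimators of degree up to $n^{\delta}$ have risk at least $n^{1+1/250}$. The obstruction is a variable selection problem that is statistically solvable. We also give a polynomial-time estimator with risk $n^{16/15+\gamma}$, for every $\gamma>0$. Both results extend to strongly stochastically transitive pairwise comparisons.

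**Keywords:** Computational gap; Crowdsourcing; Information fusion; Isotonic regression; Noisy manual labels; Variable selection

## 1. Introduction

Errors in manual labels are informative when they reflect the difficulty of the items. Ahfock and McLachlan [2] showed this for logistic regression. Wu and Liang [1] extended it to variable selection, computed the efficiency gained from several experts, and gave a scalable algorithm. In their model the experts are interchangeable, so fusing labels amounts to counting votes. They point out that comparable skill cannot be assumed in crowdsourcing.

The permutation-based model [3] removes that assumption, along with the logistic form. It requires only that better experts are more accurate on every item, and that easier items are labeled more accurately by every expert. Statistically, ignorance of the two orderings costs only logarithmic factors. Whether an efficient method can match this has been asked repeatedly [4–8] and, to our knowledge, has remained open.

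This paper makes two contributions.

1. **A polynomial computational gap.** No estimator of degree at most $n^\delta$ comes within a factor $n^{1/250-o(1)}$ of the minimax risk (Theorem 1). In the same model, such estimators cannot select the relevant expert–item interactions, although consistent selection is possible (Theorem 2). We know of no earlier computational lower bound above the minimax rate for this problem.

2. **An improved polynomial-time rate.** We lower the best known risk from $n^{7/6}$ to $n^{16/15+\gamma}$ (Theorem 3).

The lower bound is unconditional for polynomial estimators. For general polynomial-time algorithms it is evidence of hardness, not a proof.

Section 2 gives the model and reviews earlier work. Section 3 presents the lower bounds, and Section 4 presents the algorithm. Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries and Literature Reviews

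### 2.1 Manual Labeling

Let $M_{ij}$ be the probability that expert $i$ labels item $j$ correctly. Let $\mathcal M_n$ consist of the matrices in $[0,1]^{n\times n}$ that become nondecreasing along rows and columns after the rows and the columns are suitably permuted. Interchangeable experts give identical rows. The class also contains the logistic regression $\operatorname{logit}M_{ij}=a_i+b_j$.

We observe $m$ independent matrices $Y$, called *copies*, where $m$ is fixed. Their entries are independent and follow one of two models:
$$
Y_{ij}\sim\operatorname{Bernoulli}(M_{ij})\qquad\text{or}\qquad Y_{ij}\sim N(M_{ij},1).
$$
In the first model $Y_{ij}$ records whether a label is correct, so our lower bound holds even when the true labels are supplied. The risk of an estimator is $\mathbb E\|\widehat M-M\|_F^2$.

### 2.2 Statistical and Polynomial-Time Rates

The minimax risk over $\mathcal M_n$ is $n$ up to logarithmic factors, and least squares attains it [3, 4, 6]. The rate is the same when both orderings are known [9]. Progress in polynomial time has been as follows, omitting factors $n^{o(1)}$.

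| Method | Risk |
|---|---|
| Singular value thresholding or sorting by totals [4, 10] | $n^{3/2}$ |
| Two-dimensional sorting [6] | $n^{5/4}$ |
| Local aggregation with spectral steps [7, 8] | $n^{7/6}$ |

There is no polynomial gap when one ordering is known [7, 11], or for estimating a single level set [12]. Reductions from planted clique problems give barriers to adapting to especially simple matrices and tensors [13, 14]. They do not exclude the worst-case minimax rate.

### 2.3 Low-Degree Estimators

An estimator has degree $D$ if each of its entries is a polynomial of degree at most $D$ in the observations. This class is a standard proxy for efficient estimation [15, 16], and has been used for other permutation problems [17]. The proxy has known exceptions [18].

Write $\kappa$ for the joint cumulant,
$$
\kappa(X_0,\dots,X_k)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}\mathbb E\prod_{a\in P}X_a, \tag{2.1}
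$$
where $\pi$ runs over partitions of $\{0,\dots,k\}$. It is multilinear. It vanishes if its arguments split into two nonempty independent families. We use the following consequence of Schramm and Wein [15, Theorems 2.2 and 2.7].

**Fact 1.** *Let $x,X_1,\dots,X_N$ be bounded random variables. Given them, let $Y_1,\dots,Y_N$ be independent, either all $N(X_a,1)$, or all $\operatorname{Bernoulli}(X_a)$ with $X_a\in[1/2,3/4]$. Every polynomial $f$ of degree at most $D$ satisfies*
$$
\mathbb E(f(Y)-x)^2\ge \operatorname{Var}(x)-\sum_{k=1}^D8^k\sum_{a_1,\dots,a_k}\kappa(x,X_{a_1},\dots,X_{a_k})^2 .
$$

## 3. Variable Selection and Relative Efficiency with Unequal Experts

### 3.1 A Labeling Model with Masked Interactions

For large $n$, put
$$
H=\lfloor n^{1/22.595}\rfloor,\quad g=\lfloor n/H\rfloor,\quad \varphi=H^{-1/2},\quad \varepsilon=H^{-10},\quad h=\frac1{64H},\quad \rho=135\sqrt8\,H^{-7/2}.
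$$
Then $g\varepsilon^2\sim H^{1.595}$. The construction rests on a monotone curve that cancels a rank-one term in a covariance matrix.

**Lemma 1.** *There is a matrix $\Sigma$ with the following property. For every $a\in\{0,1\}^H$, there is a function $f_a:[0,1]\to[0,\rho]^H$ with nondecreasing coordinates such that*
$$
\varepsilon(a+\rho\mathbf 1)(a+\rho\mathbf 1)^\top+(1-\varepsilon)\int_0^1f_a(t)f_a(t)^\top dt=\Sigma .
$$

Form $H$ known *teams* of $g$ experts and $H$ known *batches* of $g$ items. Draw the following variables independently.

- For each team $R$ and batch $C$, draw $\beta_{RC}\sim\operatorname{Bernoulli}(\varphi)$.
- For each expert or item $v$, draw a uniform sign $\sigma_v$, an indicator $s_v\sim\operatorname{Bernoulli}(\varepsilon)$, and a uniform $t_v\in[0,1]$.

Put $\xi_v=\sigma_vs_v$, and call $v$ *exceptional* if $s_v=1$. For an expert $v$ in team $R$, let $a=(\beta_{RC})_C$. For an item $v$ in batch $C$, let $a=(\beta_{RC})_R$. Define the *mask*
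$$
b_v=\sigma_v\bigl(s_v\rho\mathbf 1+(1-s_v)f_a(t_v)\bigr)\in\mathbb R^H .
$$
For expert $i$ in team $R$ and item $j$ in batch $C$, set
$$
M_{ij}=\frac12+\frac{R+C-1}{8H}+h\bigl[\beta_{RC}(\xi_is_j+s_i\xi_j)+\varepsilon b_{iC}+\varepsilon b_{jR}\bigr]. \tag{3.1}
$$
Any leftover rows and columns equal $1/2$.

The last term of (3.1) has absolute value at most $3h<1/(16H)$. Hence all entries lie in $[1/2,3/4]$, and $M$ increases from each team or batch to the next. Within a team or batch, order the members by $\sigma_v(1+t_v+2s_v)$. Both $\xi_v$ and $b_v$ are nondecreasing in this order. Moreover, $\xi_is_j+s_i\xi_j$ equals $2$ if $\xi_i=\xi_j=1$, equals $-2$ if $\xi_i=\xi_j=-1$, and is zero otherwise. It is therefore nondecreasing in each of $\xi_i,\xi_j$. Thus $M\in\mathcal M_n$.

### 3.2 Estimation and Variable Selection

The following theorems hold in both observation models, for every fixed $m$, with an absolute constant $\delta>0$. Expectations include the prior (3.1).

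**Theorem 1 (Low-degree barrier).** *For all large $n$, every estimator of degree at most $n^\delta$ satisfies*
$$
\mathbb E\|\widehat M-M\|_F^2\ge n^{1+1/250}.
$$
*In particular, the same bound holds for its worst-case risk over $\mathcal M_n$.*

**Theorem 2 (Variable selection).** *The expected number of nonzero coefficients is $\varphi H^2$.*

1. *Every estimator $\widehat\beta$ of degree at most $n^\delta$ has $\mathbb E\|\widehat\beta-\beta\|_F^2\ge(1-o(1))\varphi H^2$.*
2. *Some $\{0,1\}$-valued estimator has $\mathbb E\|\widehat\beta-\beta\|_F^2=o(\varphi H^2)$.*

Informally, the exceptional experts of a team can be found once its active batches are known. Without the mask, these batches would show up in the covariance of the experts' batch totals. Lemma 1 makes that covariance independent of $\beta$, and the random signs remove the odd moments. The proof shows that all remaining low-degree statistics are too weak.

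Hiding a direction by matching moments is an idea from robust statistics [19, 20]. Here the matching must respect monotonicity in both directions, and the row and column problems are coupled through the entries.

### 3.3 Discussions and Applications

**Relative efficiency.** Define the relative efficiency of a method as the minimax risk with known orderings divided by the method's worst-case risk. Least squares has efficiency $n^{-o(1)}$. By Theorem 1, low-degree estimators have efficiency at most $n^{-1/250+o(1)}$.

**Pairwise comparisons.** A matrix $P$ of winning probabilities is strongly stochastically transitive if the players can be ranked so that $P_{ik}\ge P_{jk}$ for all $k$ whenever $i$ is above $j$ [4].

Take $2n$ players: the experts from best to worst, followed by the items from hardest to easiest. Let expert $i$ beat item $j$ with probability $M_{ij}$, and let all other games be fair. Since $M\ge1/2$, this matrix is strongly stochastically transitive. Averaging an estimator over the fair games increases neither its degree nor its risk. So Theorem 1 holds for this model too.

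Conversely, every such matrix on $n$ players belongs to $\mathcal M_n$, and two games per pair supply one copy. So Theorem 3 below also applies.

## 4. A Polynomial-Time Fusion Algorithm

The notation from here on, except in Appendices A and B, is independent of Section 3. Local aggregation and spectral test vectors come from Liu and Moitra [7] and Pilliat, Carpentier and Verzelen [8, 11]. Our improvement comes from refining both orderings together, and from bounding the spread of a group at every quantile.

Fix orderings in which $M$ is nondecreasing. A *chain* is a sequence of disjoint groups of experts, or of items, in which each group lies entirely below the next. It has *class* $g$, a power of two, if all its groups have size in $[g,2g)$.

Fix $\gamma\in(0,1)$. Put $K=n^\gamma$ and $\tau=C\sqrt{\log n}$, with $C$ large. Each step below uses fresh copies.

### 4.1 Splitting One Group

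A *profile* of a set $U$ of experts is a matrix
$$
A_{iB}=|B|^{-1/2}\sum_{j\in B}M_{ij},\qquad i\in U,
$$
where $B$ runs over some disjoint sets of items. Its columns are nondecreasing. Replacing $M$ by a copy gives an observation $\widehat A$. Profiles of items are defined symmetrically.

**Algorithm 1 (Split $U$, given a collection of profiles).**

1. For each profile, take two observations $\widehat A^{(1)},\widehat A^{(2)}$ and center their columns over $U$. Let $\widehat\Sigma$ be the symmetric part of $(\widehat A^{(1)})^\top\widehat A^{(2)}$. Let $P$ range over the identity and the spectral projections of $\widehat\Sigma$ onto $[\lambda,\infty)$, for powers of two $\lambda\in[1,n^3]$.
2. Take a third observation. For each $P$ and each $i,i'\in U$, compute $x=P(\widehat A_i-\widehat A_{i'})$. If $x\ne0$, record the test $v=|x|/\|x\|$, with absolute values taken coordinatewise.
3. With a fourth observation, compute the scores $\langle\widehat A_i,v\rangle$ for all tests of all profiles. Let $\widehat\Delta(i,i')$ be the largest absolute difference between the scores of $i$ and $i'$. Say that $i$ *beats* $i'$ if one of its scores is larger by more than $\tau$.
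4. Choose a maximal set of centers with pairwise $\widehat\Delta>3\tau$. Sort them as $c_1,c_2,\dots$, with later centers beating earlier ones.
5. For each $i$, let $c_k$ be the last center that it beats, with $k=0$ if there is none. Assign $i$ to the $\widehat\Delta$-nearest existing center among $c_k,c_{k+1},c_{k+2}$. Give the cluster of $c_l$ the color $l\bmod4$.

### 4.2 Refining Experts and Items Together

Consider an expert chain of class $g$ and an item chain of class $g'\le g$. If $g'>g$, exchange the two roles.

For each power of two $w$ with $g'\le w<2n$, merge the item groups into consecutive *bands* of $w/g'$ groups. Each band has fewer than $2w$ items, and each except the last has at least $w$.

For a group $R$ and a band $B$, call $R\times B$ a *cell*. Define its *slack* as the mean of $M$ on $R^+\times B^+$ minus its mean on $R^-\times B^-$, where $\pm$ denote successor and predecessor. Replace the first mean by $1$ if that cell does not exist or $B^+$ is the last band. Replace the second by $0$ if that cell does not exist.

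Call $(w,h)$ *eligible* if $h\in[1/n,1]$ is a power of two and $h\min(g,w)\ge\log n$. For each eligible pair, *flag* the cells whose empirical slack is at least $h/2$. Give each expert group the profile formed by the bands of its flagged cells. When $w=g'$, also give each item group the profile formed by the expert groups of its flagged cells.

**Algorithm 2 (Fuse).** Start with one group of all experts and one group of all items.

1. Repeat the following for $\lfloor2/\gamma\rfloor+1$ rounds.
   - Build the profiles above for every pair of an expert chain and an item chain.
   - Split every group by Algorithm 1, recursively to depth $S=\lceil\log_2(1/\gamma)\rceil+2$, restricting its profiles to the current cluster.
   - Form new chains from the subgroups that share an old chain, a sequence of colors and a size class.
2. For each pair of final chains, order the corresponding submatrix of a copy by the chains. Pad it with initial zero rows and columns to a square whose side is the power of two in $[n,2n)$. Discard its two-dimensional Haar wavelet coefficients of magnitude at most $2\tau$, as in [21], and invert the transform.
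3. Remove the padding, assemble the submatrices and clip to $[0,1]$.

**Theorem 3 (Polynomial-time rate).** *For every $\gamma>0$, Algorithm 2 with a suitably rescaled parameter runs in polynomial time and satisfies*
$$
\sup_{M\in\mathcal M_n}\mathbb E\|\widehat M-M\|_F^2\le C_\gamma\, n^{16/15+\gamma}.
$$
*In the Bernoulli model it uses a number of copies that depends only on $\gamma$. In the Gaussian model one copy suffices.*

## 5. Conclusion and Future Work

With unequal experts, noisy manual labels still determine the accuracy matrix at nearly the oracle rate. Low-degree estimators lose a polynomial factor, while a polynomial-time method can keep the loss to about $n^{1/15}$.

The exponents $1/250$ and $1/15$ do not match, and we do not expect either to be sharp. Both results are asymptotic. It remains to find the exact exponent, to derive the gap from a standard average-case assumption, and to obtain Theorem 3 from a single Bernoulli copy.

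## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1

Let $u=a+\rho\mathbf 1$ and $\zeta=\sqrt{8\varepsilon H}$, so that $\rho/3=45\zeta H$. Since $\|u\|^2\le4H$, the matrix $\zeta^2I-\frac{\varepsilon}{1-\varepsilon}uu^\top$ is positive semidefinite. Its square root is
$$
W=\zeta\bigl(I-c\,uu^\top/\|u\|^2\bigr)\quad\text{for some }c\in[0,1].
$$
Since $\rho H\le1$, we have $\|u\|_\infty\|u\|_1\le4\|u\|^2$, whether or not $a=0$. So each row of $W$ has $\ell_1$ norm at most $5\zeta$.

Put $\psi(t)=(\sqrt2\cos2\pi kt)_{k=1}^H$ and
$$
f_a(t)=\frac\rho3(1+t)\mathbf 1+W\psi(t).
$$
Each coordinate of $W\psi$, and its derivative, has absolute value at most $10\sqrt2\,\pi\zeta H\le\rho/3$. Thus $f_a$ is nondecreasing, with values in $[0,\rho]^H$. The coordinates of $\psi$ are orthonormal on $[0,1]$ and orthogonal to $1+t$. Therefore
$$
\int_0^1f_af_a^\top dt=\frac{7\rho^2}{27}\mathbf 1\mathbf 1^\top+\zeta^2I-\frac{\varepsilon}{1-\varepsilon}uu^\top ,
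$$
which proves the lemma. ∎

### A.2 The Cumulant Bound

Fix an expert $i_0$ in team 1 and an item $j_0$ in batch 1. Consider two targets, each with a set $V_0$ of *root vertices*:
$$
x=\beta_{11},\quad V_0=\varnothing;\qquad\text{or}\qquad x=\tfrac12\beta_{11}(\xi_{i_0}s_{j_0}+s_{i_0}\xi_{j_0}),\quad V_0=\{i_0,j_0\}.
$$
In both cases $|x|\le\beta_{11}\prod_{v\in V_0}s_v$.

**Lemma 2.** *For either target and $D\le H^{1/1400}$,*
$$
\sum_{k=1}^D(8m)^k\sum_{(i_1,j_1),\dots,(i_k,j_k)}\kappa(x,M_{i_1j_1},\dots,M_{i_kj_k})^2=o\bigl(\varphi^2\varepsilon^{2|V_0|}\bigr).
$$

**Proof.** Below, $c$ denotes absolute constants.

*Step 1: diagrams.* Constant terms do not affect these cumulants. Up to a constant,
$$
M_{ij}=hI_{ij}+h\varepsilon L_{iC}+h\varepsilon L_{jR},
$$
where
$$
I_{ij}=\beta_{RC}\bigl(\xi_i(s_j-\varepsilon)+(s_i-\varepsilon)\xi_j\bigr),\qquad L_{iC}=\beta_{RC}\xi_i+b_{iC},\qquad L_{jR}=\beta_{RC}\xi_j+b_{jR}.
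$$
Call these terms a *link* between $i$ and $j$, a *leaf* at $i$, and a *leaf* at $j$. Lemma 1 gives
$$
\mathbb E[L_v\mid\beta]=0,\qquad\mathbb E[L_vL_v^\top\mid\beta]=\Sigma. \tag{A.1}
$$

Expand each cumulant by multilinearity. Each choice of $k$ terms defines a graph. Its vertices are $V_0$, the endpoints of links, and the indices carrying leaves. Its edges are the links, together with an edge between the two root vertices if they exist. Call a component *free* if it has no root vertex.

The cumulant of the chosen terms vanishes unless the following three conditions hold.

(a) *Every non-root vertex meets at least two terms.* Otherwise, averaging over $(\sigma_v,s_v,t_v)$ kills the only term at $v$, and hence every product in (2.1).

(b) *Every free component has an even number of terms.* Reversing all signs $\sigma_v$ in that component negates its terms and fixes the other arguments. If their number is odd, every partition in (2.1) has a part with zero expectation.

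(c) *No free component is one vertex with exactly two leaves.* By (A.1), all moments in (2.1) would be unchanged if those two leaves were made independent of the other arguments.

Let $p$ be the number of non-root vertices and $\ell$ the number of leaves. These conditions imply
$$
p+\ell\le5k/4. \tag{A.2}
$$
Indeed, consider a component with $k'$ terms. Its contribution to $p+\ell$ is at most $k'$, unless it is a free tree, in which case it is $k'+1$. A free tree with two terms violates (a) or (c). By (b), every free tree therefore has $k'\ge4$.

Keep only the choices satisfying (a)–(c). Split each leaf further into a *signal leaf* $\beta_{RC}\xi_v$ and a *mask leaf*. Call the resulting list of entries and term types a *diagram*. Each list of entries gives at most $5^k$ diagrams. By Cauchy–Schwarz, it suffices to sum the squared cumulants of diagrams, at the cost of a factor $5^k$.

*Step 2: teams and batches.* Form a bipartite graph $\Gamma$ whose nodes are team 1, batch 1, and all teams and batches met by the entries. Its edges are the root pair $(1,1)$ and the distinct pairs $(R,C)$ of the links and signal leaves. Let $r$ be the number of non-root edges, and $q$ the number of mask leaves.

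Suppose a component of $\Gamma$ contains neither the root pair nor a node met by the entry of a mask leaf. A mask depends on $\beta$ only through pairs incident to its own team or batch. So the terms in this component are independent of the other arguments, and the cumulant vanishes. We may thus assume that $\Gamma$ has at most $2q$ non-root components. It then has at most $r+2q$ non-root nodes.

*Step 3: size of one diagram.* We have
$$
|I_{ij}|\le2\beta_{RC}(s_i+\varepsilon)(s_j+\varepsilon),\qquad \|b_v\|_\infty\le\rho\le382\,\varepsilon^{1/4}/H,
$$
and $\mathbb E(s_v+\varepsilon)^d\le3^d\varepsilon$ for $d\ge1$. Apply these bounds to any product of moments in (2.1).

Each edge of $\Gamma$ supplies a factor $\varphi$. Each root vertex, and each vertex meeting a link or signal leaf, supplies a factor $\varepsilon$. Any other vertex carries only mask leaves. By (a)–(c) it carries at least four, so their factors $\varepsilon^{1/4}$ also supply $\varepsilon$. The product is therefore at most
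$$
c^kH^{-q}\varphi^{r+1}\varepsilon^{p+|V_0|}.
$$
The absolute coefficients in (2.1) sum to at most $(k+1)^{2k}$. Include the factor $h^k\varepsilon^\ell$ and use $\varphi^2=1/H$. The squared cumulant of the diagram is at most
$$
\varphi^2\varepsilon^{2|V_0|}\bigl(c(k+1)^4\bigr)^kH^{-2k-r-2q}\varepsilon^{2(p+\ell)}. \tag{A.3}
$$

*Step 4: counting.* The *shape* of a diagram records its term types and the equalities among its experts, items, teams and batches, including those of the root. There are at most $5^k(k+1)^{4k}$ shapes, and the shape determines $p,\ell,q,r$.

A shape has at most $H^{r+2q}g^{p+\ell}$ realizations. To see this, first choose the non-root teams and batches. Then choose a position within them for each non-root vertex, and for the other index in each leaf's entry.

By (A.2),
$$
H^{-2k}(g\varepsilon^2)^{p+\ell}\le c^kH^{-2k+1.595\cdot5k/4}=c^kH^{-k/160}.
$$
Combining this with (A.3), the sum in the lemma is at most
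$$
\varphi^2\varepsilon^{2|V_0|}\sum_{k\ge1}\bigl(cm(D+1)^8H^{-1/160}\bigr)^k .
$$
The series is $o(1)$ because $8/1400<1/160$. ∎

### A.3 Completion of the Proof

Take $\delta=1/32000$, so that $n^\delta\le H^{1/1400}$ for large $n$. The second target has mean zero and variance $\varphi\varepsilon^2/2$. By Fact 1 and Lemma 2, its mean squared error at degree $n^\delta$ is at least $(1-o(1))\varphi\varepsilon^2/2$.

The entry $M_{i_0j_0}$ differs from a constant plus $2hx$ by at most $2h\varepsilon\rho=o(h\varepsilon\sqrt\varphi)$. By the triangle inequality in $L^2$, its mean squared error is at least $h^2\varphi\varepsilon^2$ for large $n$. The same argument applies to all $(gH)^2$ entries in (3.1). The risk is therefore at least
$$
h^2\varphi\varepsilon^2g^2H^2\asymp nH^{0.095}\gg n^{1+1/250}, \tag{A.4}
$$
because $0.095/22.595>1/250$. ∎

## Appendix B. Proof of Theorem 2

Part 1 follows from Fact 1 and Lemma 2 with $x=\beta_{11}$, and from symmetry.

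For part 2, take an estimator $\widehat M$ with risk $n^{1+o(1)}$, as in Section 2.2. On each block $R\times C$, subtract the constant $1/2+(R+C-1)/(8H)$. Set $\widehat\beta_{RC}=1$ if the Frobenius norm of the remainder exceeds $h\varepsilon g/2$.

For $M$ itself, this norm is at most $2h\varepsilon\rho g$ when $\beta_{RC}=0$. Outside an event of probability $e^{-\Omega(\varepsilon g)}$, every team and batch has at least $0.45\varepsilon g$ exceptional members of each sign. The norm is then at least $h\varepsilon g$ when $\beta_{RC}=1$.

Each wrong decision thus requires squared error at least $(h\varepsilon g/4)^2$ on its block. By (A.4), the expected number of wrong decisions is $o(\varphi H^2)$. ∎

## Appendix C. Proof of Theorem 3

Write $X\lesssim Y$ if $X\le C_\gamma K^{c}Y$ for an absolute constant $c$. This absorbs all fixed powers of $\log n$. It suffices to prove that the risk is $\lesssim n^{16/15}$, and then rescale $\gamma$.

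The algorithm uses $m_0=O_\gamma(1)$ copies. In the Gaussian model, add $m_0-1$ independent pure-noise matrices, rotate and rescale. This turns one copy into $m_0$ independent copies of variance $m_0$, which changes only constants.

Each step uses independent sub-Gaussian noise, given the earlier steps. Standard scalar tail bounds and net bounds for random matrices [22] thus hold simultaneously with probability at least $1-n^{-2}$. We work on that event. Its complement adds at most $1$ to the risk.

### C.1 Properties of the Splitting Step

**Lemma 3.** *The clusters of one color produced by Algorithm 1 form a chain. Within a cluster, the true scores of each test differ by at most $12\tau$.*

**Proof.** Let $\Delta$ be the noiseless version of $\widehat\Delta$. All score differences are accurate to within $\tau$, and true scores are nondecreasing. So $i$ beats $i'$ only if $i\succ i'$, and it does so whenever $i\succ i'$ and $\Delta(i,i')>2\tau$. In particular, the centers are sorted correctly.

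In step 5 we have $c_k\prec i\prec c_{k+2}$, omitting nonexistent centers. Indeed, $i\succeq c_{k+2}$ would make $i$ beat $c_{k+1}$. By maximality, some center is within true distance $4\tau$ of $i$. By monotonicity, so is one of $c_k,c_{k+1},c_{k+2}$. The chosen center is then within true distance $6\tau$. Finally, the cluster of $c_l$ lies strictly between $c_{l-2}$ and $c_{l+2}$, which proves the claim about colors. ∎

Each round multiplies the number of chains by $O(4^S\log n)$. So there are always $\lesssim1$ chains, and the running time is polynomial.

For a profile $A$ and a set $U$, let $F(U)=\sum_{i\in U}\|A_i-\bar A_U\|^2$, where $\bar A_U$ is the mean row. For $a\le|U|/2$, let $D_a(U)$ be the $a$-th highest row minus the $a$-th lowest row. Comparing each row with a median row gives
$$
F(U)\le2\sum_{a\le|U|/2}\|D_a(U)\|^2. \tag{C.1}
$$

**Lemma 4.** *Let $R$ have class $g$, and let $A$ be one of its profiles, with $d$ columns. Each subgroup $R'$ obtained at depth $S$ satisfies*
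$$
\|D_a(R')\|^2\lesssim\min\left\{\sqrt d,\ \Bigl(\frac{g+d}{a}\Bigr)^{1/5}+\frac{\sqrt{d(g+d)}}{a}\right\}. \tag{C.2}
$$
*Consequently $a\|D_a(R')\|^2\lesssim g+d$ and $F(R')\lesssim g+d$.*

**Proof.** Assume $d\ge1$. Consider one split of a set $U\subseteq R$, and put $F=F(U)$. Let $\Sigma$ be the $d\times d$ Gram matrix of the centered profile. We first show that its eigenvalues satisfy
$$
\lambda_k(\Sigma)\lesssim F/k^2. \tag{C.3}
$$

Subtract a median row instead of the mean. This at most doubles the squared Frobenius norm, and does not decrease any singular value. Number the rows above the median from the top. Divide the ranks in $[2^p,2^{p+1})$ into at most $k$ runs of length at most $\lceil2^p/k\rceil$. Replace each row by the first row of its run.

There is no error if $2^p\le k$. Otherwise, in a column with entries $x_1\ge x_2\ge\dots\ge0$, the squared error on these ranks is at most $2^{p+1}x_{2^p}^2/k\le2\|x\|^2/k$. Treat the lower half in the same way. We obtain an approximation of rank $O(k\log n)$ with squared error $O(F\log n/k)$. This proves (C.3).

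Expanding the product in step 1, and conditioning on one noise matrix for the quadratic term, gives
$$
\|\widehat\Sigma-\Sigma\|_{\rm op}\le E:=C\tau^2\sqrt{d(F+g+d)}.
$$

Let $U'$ be a resulting cluster, and let $P$ be one of the projections, of rank $r$. Take $i\succ i'$ in $U'$ and put $z=A_i-A_{i'}\ge0$. The vector $x$ in step 2 satisfies
$$
\|Pz\|^2-\tau\|Pz\|\le\langle x,z\rangle\le\langle|x|,z\rangle\le12\tau\|x\|\le12\tau\bigl(\|Pz\|+\tau\sqrt r\bigr),
$$
by Lemma 3. Hence $\|Pz\|^2\lesssim\sqrt r$. Taking $P=I$ gives the first bound in (C.2).

Let $\bar z$ be the mean of the $a$ highest rows of $U'$ minus the mean of its $a$ lowest rows. Then $0\le D_a(U')\le\bar z$ coordinatewise. By convexity, $\|P\bar z\|^2\lesssim\sqrt r$.

Now take the spectral projection at a level $\lambda\ge2E$. By (C.3), $r\lesssim\sqrt{F/\lambda}$. Also $\|P^\perp\Sigma P^\perp\|_{\rm op}\le2\lambda$. The vector $\bar z$ is a combination of centered rows whose coefficients have squared norm $2/a$. Thus $\|P^\perp\bar z\|^2\le4\lambda/a$. Choosing $\lambda$ of order $E+F^{1/5}a^{4/5}$ gives
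$$
\|D_a(U')\|^2\lesssim(F/\lambda)^{1/4}+\lambda/a\lesssim(F/a)^{1/5}+E/a. \tag{C.4}
$$

Suppose $F\le(g+d)X$ with $X\ge1$. Then (C.1) and (C.4) give $F(U')\lesssim(g+d)\sqrt X$. Initially we may take $X=n^2$. After $S-1$ splits we therefore have $F\lesssim g+d$. The square roots keep the accumulated power of $K$ bounded. A last application of (C.4) proves (C.2), and the consequences follow from (C.1). ∎

### C.2 The Error Left after One Round

Call a subgroup *large* if it contains at least a fraction $1/K$ of its parent group. Each group has at most $K$ large subgroups. For a rectangle, let $V$ be the sum of squared deviations of $M$ from its mean on that rectangle.

**Lemma 5.** *Fix a round and a pair of chains at its start. The sum of $V(R'\times C')$, over their large subgroups $R'$ and $C'$, is $\lesssim n^{16/15}$.*

**Proof.** Let the classes be $g\ge g'$. The slack of a cell bounds the oscillation of $M$ on it. Along each diagonal of cells the slacks sum to at most $4$, by telescoping. For eligible $(w,h)$, empirical slacks are accurate to within $h/4$. Hence every cell with oscillation at least $h$ is flagged, and
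$$
\#\{\text{flagged cells}\}\lesssim\min\left\{\frac{n}{h\min(g,w)},\ \frac{n^2}{gw}\right\}\le n. \tag{C.5}
$$
Write $d_R$ and $d_C$ for the numbers of columns in the corresponding profiles. Each of these families sums to the number of flagged cells.

Let $\bar M_{R'j}$ be the mean of column $j$ over $R'$, and $\bar M_{R'C'}$ the mean over the rectangle. Then
$$
V(R'\times C')=|R'|\sum_{j\in C'}(\bar M_{R'j}-\bar M_{R'C'})^2+\sum_{j\in C'}\sum_{i\in R'}(M_{ij}-\bar M_{R'j})^2. \tag{C.6}
$$
Deviations of size $O(1/n)$ are negligible. All dyadic parameters below take $O(\log n)$ values, so we may fix them.

*Step 1: the first term.* Consider the rectangles on which the range of $j\mapsto\bar M_{R'j}$ lies in $[h,2h)$. By monotonicity, each $R'$ has at most $K/h$ of them. Their total is $\lesssim nhg'$. This is $\lesssim n$ unless $(g',h)$ is eligible.

If it is eligible, their parent cells are flagged. For $j,j'\in C'$, monotonicity gives
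$$
|R'|(\bar M_{R'j}-\bar M_{R'j'})^2\le K(A_{jR}-A_{j'R})^2,
$$
where $A$ is the item profile. By Lemma 4 and (C.5), the total is $\lesssim\sum_{C'}F(C')\lesssim\sum_C(g'+d_C)\lesssim n$.

*Step 2: level intervals for the second term.* For a given $R'$, let $u_a(j)$ and $l_a(j)$ be the $a$-th highest and $a$-th lowest entries in column $j$. Fix dyadic $a\le|R'|/2$ and $h$, and put $a'=\lceil a/2\rceil$. For $t\in h\mathbb Z$, define two nested intervals of items in the chain:
$$
J=\{j:l_a(j)\le t,\ u_a(j)\ge t+3h\}\ \subseteq\ J^+=\{j:l_{a'}(j)\le t+h,\ u_{a'}(j)\ge t+2h\}.
$$
If $4h\le u_a(j)-l_a(j)<8h$, then $j\in J$ for some $t$. By the scalar form of (C.1), it suffices to bound
$$
ah^2\sum_{R',\,t,\,C'}|J\cap C'|. \tag{C.7}
$$

There are $\lesssim n/(gh)$ pairs $(R',t)$ with $J^+\neq\varnothing$. For a given $R'$, an item $j$ lies in $J^+$ for at most $(u_{a'}(j)-l_{a'}(j))/h$ levels. The analogous bound holds for $J$. Telescoping along the expert chain gives $\sum_{R',t}|J^+|\lesssim n/h$.

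*Step 3: long intervals.* Consider the pairs with $|J^+|\ge g'/(4K)$. Let $w\ge g'$ be the least power of two that is at least $|J^+|$. Fix $w$, and let $N$ count these pairs. The two counts in Step 2 give $N\lesssim n/(h\max(g,w))$. Their contribution to (C.7) is at most
$$
Nah^2w\lesssim nh\min(g,w).
$$
This is $\lesssim n$ unless $(w,h)$ is eligible.

Suppose it is eligible. Each $J^+$ meets at most two bands, so it has $\gtrsim w$ items in one of them. That cell is flagged. Each pair thus adds $\gtrsim h\sqrt w$ to a coordinate of $D_{a'}(R')$, and the contributions of different levels add. Lemma 4 and (C.5) give
$$
Nah^2w\lesssim\sum_{R'}a\|D_{a'}(R')\|^2\lesssim\sum_R(g+d_R)\lesssim n.
$$

*Step 4: short intervals are visible from both sides.* Now suppose $|J^+|<g'/(4K)$. Fix dyadic $b$, and let $N$ count the triples $(R',t,C')$ with $b\le|J\cap C'|<2b$. Assume $N>0$. Each interval meets at most two item groups, so $N\lesssim n/(gh)$. The contribution is $\lesssim Nh^2ab\lesssim nhg'$. We may therefore assume that $(g',h)$ is eligible, so that all the parent cells are flagged.

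As in Step 3,
$$
Nh^2b^2/g'\lesssim\sum_{R'}\|D_a(R')\|^2. \tag{C.8}
$$

For the item side, let $j_-$ and $j_+$ be the $b$-th lowest and $b$-th highest items of $C'$. Since $b\le|J^+|<|C'|/4$, some $j_0\notin J^+$ lies between them.

If $j_0$ precedes $J^+$, then $u_{a'}(j_-)\le u_{a'}(j_0)<t+2h$. Also $u_a(j_+)\ge t+3h$, because $|J\cap C'|\ge b$. So each row ranked from $a'$ to $a$ from the top of $R'$ crosses $[t+2h,t+3h]$ between $j_-$ and $j_+$. If $j_0$ follows $J^+$, the corresponding rows from the bottom cross $[t,t+h]$.

In either case at least $a/2$ rows cross an interval of length $h$. For a given row and $C'$, each such interval is counted at most twice. Each triple therefore adds $\gtrsim ha/\sqrt g$ to a coordinate of $D_b(C')$. Hence
$$
Nh^2a^2/g\lesssim\sum_{C'}\|D_b(C')\|^2. \tag{C.9}
$$

*Step 5: combining the two sides.* Put
$$
\alpha_1=\frac ag,\qquad\alpha_2=\frac b{g'},\qquad Q=\frac{Nh^2gg'}n,\qquad\nu=\min\left\{\frac1{hg'},\frac n{gg'}\right\},
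$$
and
$$
d_1=\nu g,\qquad d_2=\nu g',\qquad\theta_1=Q\alpha_2^2,\qquad\theta_2=Q\alpha_1^2 .
$$
Then $Nh^2ab=n\theta$, where $\theta=\sqrt{\theta_1\theta_2}$. We have $\nu\le1$ and $Q\lesssim hg'\le1/\nu$. Since $d_1d_2\le\nu n$, it follows that
$$
Qd_1d_2\lesssim n. \tag{C.10}
$$

By (C.5), there are $\lesssim\nu n$ flagged cells. The right side of (C.2) is nonnegative, increasing and concave in $d$. Apply Jensen's inequality in (C.8) over at most $n/g$ groups, and in (C.9) over at most $n/g'$ groups. For $k=1,2$ this gives
$$
\theta_k\lesssim\sqrt{d_k},\qquad\theta_k\lesssim\alpha_k^{-1/5}+\frac{\sqrt\nu}{\alpha_k}\lesssim\alpha_k^{-1/5}+\theta_{3-k}^{-1/2}. \tag{C.11}
$$

The inequalities (C.10) and (C.11) are symmetric in the two sides, so assume $\theta_1\ge\theta_2$. If the second term dominates in the bound on $\theta_1$, then $\theta^{3/2}\le\theta_1\theta_2^{1/2}\lesssim1$. Otherwise $\alpha_1^{-2}\gtrsim\theta_1^{10}$, and
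$$
n\gtrsim Qd_1d_2=\frac{\theta_2}{\alpha_1^2}\,d_1d_2\gtrsim\theta_1^{12}\theta_2^3\ge\theta^{15}.
$$
In both cases $n\theta\lesssim n^{16/15}$. ∎

### C.3 Completion of the Proof

The group of a given expert or item shrinks by a factor exceeding $K$ in at most $1/\gamma$ rounds. So every entry lies, in some round, in a rectangle whose two sides are large. The first such rectangles partition the matrix, and the final groups refine this partition.

Let $\bar M$ be obtained by averaging $M$ over the final rectangles. Refinement does not increase the total of $V$. Summing Lemma 5 over rounds and pairs of chains gives
$$
\|M-\bar M\|_F^2\lesssim n^{16/15}.
$$

On each pair of final chains, the padded matrix $\bar M$ is nondecreasing in the order used by the algorithm. A Haar detail coefficient on a square of side $w$ is at most $w$ times the oscillation on that square. These oscillations sum to $O(n/w)$, by telescoping along diagonals. Hence the Haar coefficients $\bar c$ of $\bar M$ satisfy $\sum|\bar c|=O(n\log n)$.

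Let $c$ denote the corresponding coefficients of $M$. Each is observed with error at most $\tau$. The squared error of thresholding is therefore at most a constant times
$$
\sum\min(c^2,\tau^2)\le2\sum(c-\bar c)^2+2\tau\sum|\bar c|.
$$
Summing over pairs of chains gives $\|\widehat M-M\|_F^2\lesssim\|M-\bar M\|_F^2+n\lesssim n^{16/15}$. ∎
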